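# Critical Dimensions for Derivative-Free Stochastic Optimization with Rank-Deficient Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the solution of an equality-constrained stochastic program in $\mathbb R^d$ can be estimated when each iteration uses a bounded number of function values. Na (2025) obtained $\sqrt k$-asymptotic normality for thrice differentiable constraints with a full-rank Jacobian, and left the rank-deficient case open. We drop the rank condition and assume a square-root error bound for the constraints and quadratic growth of the objective on the feasible set. For constraints with Lipschitz Hessians, the best rate that holds uniformly over this class is $k^{-\min\{1/2,\,3/(d-1)\}}$. With at least four constraints and $d>3$, the best rate that one method can attain on every fixed problem is $k^{-\min\{1/2,\,7/(d-3)\}}$. Thus uniformly valid confidence regions of diameter $O(k^{-1/2})$ exist exactly when $d\le7$, and $\sqrt k$-consistency on every problem is attainable exactly when $d\le17$. The lower bounds cover all randomized methods, even those with exact derivatives. The upper bounds use three function values per iteration but are not computationally efficient. We also determine both rates for every Hölder smoothness order between three and four.

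## 1 Introduction

This paper concerns the stochastic program
$$
\min_{x}\ f(x)=\mathbb E[F(x;\xi)]\quad\text{s.t.}\quad c(x)=0,\tag{1}
$$
where $x\in\mathbb R^d$ and the deterministic map $c$ takes values in $\mathbb R^m$. Both $F$ and $c$ are black boxes. We seek the solution $x^\star$ in a known region, normalized to $\mathcal X=[-2,2]^d$, with $d\ge2$.

A *method with budget $q$* receives an independent sample $\xi_k$ at iteration $k$. It makes at most $q$ adaptive evaluations of $F(\cdot;\xi_k)$ or $c$ in $\mathcal X$, and reports an estimate $x_k$. Its randomization, memory and arithmetic are unrestricted.

Problem (1) is well understood under the linear independence constraint qualification (LICQ). Berahas et al. (2021) developed a stochastic sequential quadratic programming (SQP) method. Na and Mahoney (2025) proved asymptotic normality for such methods, and Duchi and Ruan (2021) identified the optimal covariance. Na (2025) designed a derivative-free SQP method with budget eight, for which $\sqrt k(x_k-x^\star)$ is asymptotically normal in every dimension. Ye and Na (2026) extended this to sketched subproblems and averaged iterates, again assuming full rank.

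Rank deficiency arises from redundant equations, from squared residuals, and from switching constraints such as $x^ix^j=0$. Berahas et al. (2023) and Berahas, Shi and Zhou (2025) allow it in derivative-based methods, with guarantees on stationarity measures. If the feasible set is known, quadratic growth yields $\sqrt k$-consistency of sample average solutions without any constraint qualification (Shapiro, 1993; Bonnans and Shapiro, 2000). Since $c$ is evaluated without noise, one might expect this rate to survive when the feasible set must be learned. Na (2025, Section 6) lists derivative-free methods for the rank-deficient case as a direction for future work.

We show that the rate survives only in low dimension. Suppose that $c$ has Hölder smoothness $s\in[3,4]$, that the distance to the feasible set is $O(\|c(x)\|^{1/2})$, and that $f$ grows quadratically on the feasible set. Define
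$$
e_U=\frac4s-1,\qquad e_P=\max\Big\{\frac{8}{3s-2}-1,\,0\Big\},
$$
$$
\kappa_U=\max\{2,(d-1)e_U\},\qquad \kappa_P=\max\{2,(d-3)e_P\}.\tag{2}
$$
The optimal *uniform* rate is $k^{-1/\kappa_U}$. For $m\ge4$, the optimal *pointwise* rate, in which the problem is fixed before $k\to\infty$, is $k^{-1/\kappa_P}$. The upper and lower bounds match without logarithmic factors. The case $s=3$ corresponds to the bounded third derivatives assumed by Na (2025).

| Dimension ($s=3$, $m\ge4$) | Uniform rate | Pointwise rate |
|---|---|---|
| $d\le7$ | $k^{-1/2}$ | $k^{-1/2}$ |
| $8\le d\le17$ | $k^{-3/(d-1)}$ | $k^{-1/2}$ |
| $d\ge18$ | $k^{-3/(d-1)}$ | $k^{-7/(d-3)}$ |

In particular, for $d\ge18$ no method with a fixed budget extends the $\sqrt k$-normality theorem to this class.

The exponents for $s=3$ arise as follows. An unexplored cell of side $h$ can hide a change of size $h^3$ in $c$. This moves the feasible set by $h^{3/2}$ and the solution by $h^{3/4}$, which gives the uniform rate. On a fixed problem, however, the rank of the Jacobian at $x^\star$ is eventually known. Around points with nearly this rank, the feasible set is centrally symmetric up to an error $h^{7/4}$, so the solution can move by only $h^{7/8}$. We show that exploiting the remaining asymmetry takes three degenerate directions, and we construct four equations that exploit it at infinitely many scales.

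Several tools are borrowed. Hiding a bump is classical (Nemirovski and Yudin, 1983). Counting near-optimal cells follows Munos (2011) and Wang et al. (2018). A gap between finding and certifying an optimum is known in unconstrained Lipschitz optimization (Bachoc et al., 2021). Passing from a random multiscale instance to a fixed one is standard for individual lower bounds (Antos et al., 2000). We also use fractional exact penalties (Luo et al., 1996) and the reduced quadratic map familiar from 2-regularity theory (Izmailov and Solodov, 2001). To our knowledge, the two rates, the symmetry estimate and the construction attaining it are new.

### 1.1 Notation

Unmarked norms are Euclidean or operator norms. We write $G=\nabla c$, $\Omega=\{x\in\mathcal X:c(x)=0\}$ and $f^\star=f(x^\star)$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$ and padded with zeros. With $\ell=\lceil s\rceil-1$, the norm $\|g\|_{H^s}$ is the maximum of the suprema of $\|\nabla^ig\|$ for $0\le i\le\ell$ and the $(s-\ell)$-Hölder constant of $\nabla^\ell g$, all on $\mathcal X$. The constant $C$ may change from line to line.

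### 1.2 Structure of the paper

Section 2 describes the method behind the upper bounds. Sections 3 and 4 determine the uniform and pointwise rates, and Section 5 concludes. The appendices contain the proofs.

## 2 A Derivative-Free Localization Method

The method repeatedly halves a cube that is meant to contain $x^\star$. Its inputs are the smoothness order $s$ and a bound $L\ge1$.

### 2.1 Candidate sets via interpolation

For a closed cube $K\subseteq\mathcal X$ of side $h$, let $I_K$ denote tensor-product cubic interpolation at $4^d$ equispaced nodes. There is a constant $A=A(d,m,L)$ such that $\sup_K\|I_Kg\|$ is at most $A$ times the largest nodal value of $\|g\|$. Moreover, if $\|g\|_{H^{s'}}\le L$ with $s'\in[2,4]$, then on $K$
$$
\|g-I_Kg\|\le Ah^{s'},\qquad\|\nabla g-\nabla I_Kg\|\le Ah^{s'-1}.\tag{3}
$$
To see this, subtract the Taylor polynomial of degree $\lceil s'\rceil-1$, which $I_K$ reproduces, and rescale $K$ to the unit cube.

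For a family $\mathcal K$ of cubes of side $h$ and a rank guess $\hat\rho$, define the candidate set
$$
\mathcal A(\mathcal K,\hat\rho)=\bigcup_{K\in\mathcal K}\big\{x\in K:\ \|I_Kc(x)\|\le Ah^s,\ \ \sigma_{\hat\rho+1}(\nabla I_Kc(x))\le Ah^{s-1}\big\}.
$$
If $\|c\|_{H^s}\le L$, then (3) and Weyl's inequality show that every candidate satisfies
$$
\|c(x)\|\le2Ah^s,\qquad\sigma_{\hat\rho+1}(G(x))\le2Ah^{s-1}.\tag{4}
$$
They also show that $x^\star$ is a candidate whenever $\mathcal K$ covers $x^\star$ and $\hat\rho\ge\operatorname{rank}G(x^\star)$.

### 2.2 Algorithm design

A *stage* takes a center $z$, a radius $r\le1$ and an integer $\Lambda\ge1$. It follows one of two rules, U or P.

**Algorithm 1 (one stage).**

1. **Coarse models.** Split $\mathcal B=z+[-r,r]^d$ into a family $\mathcal K_0$ of cubes of side $r/\Lambda$. At each interpolation node $x$, evaluate $c(x)$ and average $\lceil\Lambda^{d+5}r^{-2}\rceil$ independent differences $F(x;\xi)-F(z;\xi)$. Let $\hat f$ be the continuous piecewise interpolant of these averages.
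2. **Screening.**
   - *Rule U.* Set $(e,n)=(e_U,d-1)$, $\hat\rho=d$ and $\mathcal S=\{x\in\mathcal B:|\hat f(x)|\le(L\sqrt d+2A)r^2\}$.
   - *Rule P.* Set $(e,n)=(e_P,\max\{d-3,0\})$. For a cell $K\in\mathcal K_0$ containing $z$, let $\hat\rho$ count the singular values of $\nabla I_Kc(z)$ above $\sqrt r$. Set $\mathcal S=\mathcal A(\mathcal K_0,\hat\rho)$.
3. **Refinement.** Split $\mathcal B$ into blocks of side $r/J$, where $J=\lceil r^{-e}\rceil$. If at most $\Lambda J^n$ blocks meet $\mathcal S$, split those blocks into cubes of side $r/(J\Lambda)$, call this family $\mathcal K$, and evaluate $c$ at its nodes. Otherwise set $\mathcal K=\mathcal K_0$.
4. **Update.** Return the lexicographically first minimizer $z^+$ of $\hat f$ on $\mathcal A(\mathcal K,\hat\rho)$, or $z$ if that set is empty.

A *run of depth $T$* starts at $z_0=0$. For $t=0,\dots,T-1$, it computes $z_{t+1}$ from $z_t$ by one stage with
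$$
r_t=2^{-t},\qquad\Lambda_t=\big\lceil2^{(T-t)/(2d+5)}\big\rceil.
$$
All the cubes stay in $\mathcal X$. *Variant U* always uses rule U. *Variant P* uses rule U for $t\le T/d$ and rule P afterwards.

Each iteration evaluates $F$ at most twice and $c$ at most once, so the budget is three. A stage takes at most $C\Lambda^{2d+5}r^{-\max\{2,ne\}}$ iterations. Let $\kappa$ be $\kappa_U$ or $\kappa_P$, according to the variant. Since $\kappa\ge2$,
$$
\sum_{t<T}2^{T-t}2^{\kappa t}\le C2^{\kappa T}.
$$
The early stages of variant P take at most $C4^T$ iterations, because $\kappa_U\le d$. Hence a run takes at most $C_12^{\kappa T}$ iterations for a constant $C_1$.

We execute runs of depth $1,2,\dots$ in turn, allotting exactly $\lceil C_12^{\kappa T}\rceil$ iterations to depth $T$. The estimate $x_k$ is the output of the last completed run, or $0$ if there is none. The depth $T(k)$ of that run is deterministic, and
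$$
2^{-T(k)}\le Ck^{-1/\kappa}.\tag{5}
$$

**Remark 2.1.** The constants grow at least exponentially with $d$, and Step 4 is a nonconvex problem. The method shows what the evaluations make possible. It is not proposed as a practical substitute for SQP.

## 3 Uniform Convergence Analysis

Let $\mathfrak C=\mathfrak C(d,m,s,L)$ be the class of problems satisfying the following three assumptions.

**Assumption 3.1.** We have $\|f\|_{H^2}\le L$ and $\|c\|_{H^s}\le L$, where $s\in[3,4]$. For all $x,x'\in\mathcal X$, $\operatorname{Var}(F(x;\xi)-F(x';\xi))\le L^2\|x-x'\|^2$.

**Assumption 3.2.** For all $x\in\mathcal X$, $\operatorname{dist}(x,\Omega)^2\le L\|c(x)\|$.

**Assumption 3.3.** There is $x^\star\in\Omega\cap[-1,1]^d$ such that $\|x-x^\star\|^2\le L(f(x)-f^\star)$ for all $x\in\Omega$.

The variance condition holds when the gradient noise has a bounded second moment. Assumption 3.2 relaxes the linear error bound implied by LICQ, and it admits squared regular constraints and switching constraints. Assumption 3.3 replaces the second-order sufficient condition. Multipliers need not exist, so we estimate only $x^\star$.

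### 3.1 Uniform upper bound

Call $z$ *$r$-accurate* if $\|z-x^\star\|_\infty\le r$ and $|f(z)-f^\star|\le L\sqrt d\,r^2$. The origin is $1$-accurate. The first lemma shows that a stage halves the accuracy radius.

**Lemma 3.4.** There are constants $C$ and $\bar\Lambda$, depending only on $(d,m,s,L)$, such that the following hold on $\mathfrak C$.

(a) Given the past, the event
$$
\mathcal E=\Big\{\sup_{x\in\mathcal B}|\hat f(x)-f(x)+f(z)|\le2A(r/\Lambda)^2\Big\}
$$
has probability at least $1-C/\Lambda$.

(b) If $z$ is $r$-accurate, $\Lambda\ge\bar\Lambda$ and $\mathcal E$ occurs, then rule U returns an $(r/2)$-accurate point.

*Proof.* See Appendix B.1.

**Theorem 3.5.** There is $C=C(d,m,s,L)$ such that variant U satisfies, for all $k,\tau\ge1$,
$$
\sup_{\mathfrak C}P\big(\|x_k-x^\star\|>\tau k^{-1/\kappa_U}\big)\le C\tau^{-1/(2d+5)}.
$$

*Proof.* See Appendix B.2.

At any fixed level, a ball of radius $O(k^{-1/\kappa_U})$ around $x_k$ is therefore a confidence region valid on all of $\mathfrak C$.

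### 3.2 Uniform lower bound

**Theorem 3.6.** There is $L_0(d,s)$ with the following property. Let $L\ge L_0$ and $m,q\ge1$. Then there is $\delta>0$ such that, for every method with budget $q$ and all large $k$:

(a) Some problem in $\mathfrak C$ has $P(\|x_k-x^\star\|>\delta k^{-1/\kappa_U})\ge1/2$.

(b) Suppose $\kappa_U>2$, and the method reports a set that covers $x^\star$ with probability at least $0.9$ on every problem in $\mathfrak C$. Then, with probability at least $1/2$, this set has diameter above $\delta k^{-1/\kappa_U}$ on the noiseless problem
$$
\min_{(u,y)\in\mathbb R^{d-1}\times\mathbb R}\ \|u\|^2-y\quad\text{s.t.}\quad y^2=0.\tag{6}
$$

Both statements remain true if each evaluation also returns all existing derivatives.

*Proof.* See Appendix B.3.

Here and below, a constraint map with fewer than $m$ components is padded with zeros. Part (b) shows that uniform validity has a price even on one fixed quadratic problem.

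## 4 Pointwise Convergence Analysis

Theorem 3.6(a) uses a different problem for each $k$, so it does not rule out a limit theorem for fixed problems. In this section we fix a problem in $\mathfrak C$. The constants in the upper bound may depend on it.

### 4.1 Pointwise upper bound

Let $\rho=\operatorname{rank}G(x^\star)$. The next lemma extends quadratic growth to nearly feasible points whose Jacobian nearly has rank $\rho$. Assumption 3.2 alone would give an error term $h^{s/2}$.

**Lemma 4.1.** There are a subspace $N\subseteq\mathbb R^d$ and constants $C,\bar r>0$ with the following property. Let $0<h\le r\le\bar r$ and $\|x-x^\star\|_\infty\le2r$, and let $x$ satisfy (4) with $\hat\rho=\rho$. Then:

(a) $\operatorname{dist}(x-x^\star,N)\le Cr^2$;

(b) $f(x)-f^\star\ge\|x-x^\star\|^2/C-Ch^{(3s-2)/4}$;

(c) if $\dim N\ge d-2$, then also $f(x)-f^\star\ge\|x-x^\star\|^2/C-Crh$.

*Proof.* See Appendix C.1.

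Thus either the search is confined to at most $d-3$ dimensions, or the coarse grid already suffices. The method does not need to know which case holds.

**Theorem 4.2.** For every $m\ge1$ and every problem in $\mathfrak C$, variant P satisfies $\|x_k-x^\star\|=O_p(k^{-1/\kappa_P})$.

*Proof.* See Appendix C.2.

### 4.2 Pointwise lower bound

Let $s<10/3$ and $n=d-3\ge2$. Write $x=(u,\zeta,y)\in\mathbb R^n\times\mathbb C\times\mathbb R$, with $\zeta=\zeta_1+\mathrm i\zeta_2$. Fix a smooth odd function $\theta$ supported in $[-2,2]$, nonnegative on $[0,\infty)$, with $\theta(t)=t$ for $|t|\le1$.

Given $w:\mathbb R^n\to[0,1]$, put $a=w^{s/2}$ and $b=w^{(3s-2)/4}$, and consider
$$
\min\ y\quad\text{s.t.}\quad c(x)=\begin{pmatrix}\zeta^2-(a+\mathrm ib)^2\\ y^2-b^2\\ y\zeta_2-w^s\,\theta(\zeta_1/w)\end{pmatrix}=0.\tag{7}
$$
Here $w,a,b$ are evaluated at $u$, and $w^s\theta(\zeta_1/w)$ is read as zero where $w=0$. There are four real equations. The first two give $\zeta_1$ and $\zeta_2$ a common sign. The last one uses this sign to discard the root $y=-b$ of the third.

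**Lemma 4.3.** Suppose $w$ is continuous, vanishes only at $u^\star\in[-1,1]^n$, and is smooth elsewhere. Suppose also that, on $[-2,2]^n\setminus\{u^\star\}$,
$$
\|\nabla^iw\|\le C_0w^{1-i}\quad(1\le i\le4),\qquad\|u-u^\star\|^{1+e_P}\le C_0w(u).\tag{8}
$$
Then (7) belongs to $\mathfrak C(d,4,s,L)$ for some $L=L(d,s,C_0)$. Its feasible points are $(u,\pm(a+\mathrm ib),b)$, and $x^\star=(u^\star,0,0)$.

*Proof.* See Appendix C.3.

The derivative bounds in (8) are those of a regularized distance (Stein, 1970, Chapter VI). We take $w$ to be a sequence of nested wells, each hidden in the flat bottom of the previous one.

**Theorem 4.4.** There is $L_0(d,s)$ with the following property. Let $L\ge L_0$, $m\ge4$ and $q\ge1$. Then there is $\delta>0$ such that, for every method with budget $q$, some fixed problem in $\mathfrak C$ satisfies
$$
\limsup_{k\to\infty}P\big(\|x_k-x^\star\|>\delta k^{-1/\kappa_P}\big)\ge\frac12.
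$$
This remains true if each evaluation also returns all existing derivatives. If $\kappa_P>2$, the problem can be chosen with a known linear objective, no noise, and no strict local solution other than $x^\star$.

*Proof.* See Appendix C.4.

Substituting $e_U=1/3$ and $e_P=1/7$ into (2) gives the two critical dimensions.

**Corollary 4.5.** Let $s=3$, let $L$ be sufficiently large, and fix a budget $q\ge3$.

(a) For $m\ge1$, the rate $k^{-1/2}$ is attainable uniformly on $\mathfrak C$ if and only if $d\le7$.

(b) For $m\ge4$, some method makes $\sqrt k(x_k-x^\star)$ tight on every problem in $\mathfrak C$ if and only if $d\le17$.

**Remark 4.6.** For $d\ge18$, the inequality $\kappa_P>2$ persists when $s$ is slightly above three. Tightness therefore fails even for constraints with continuous third derivatives. More smoothness does remove the obstruction: in every dimension, $\kappa_P=2$ for $s\ge10/3$ and $\kappa_U=2$ for $s=4$.

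**Remark 4.7.** The normality theorem of Na (2025) allows any scaling $k^{p_1/2}$ with $p_1\in(1/2,1]$. For $s=3$, $m\ge4$ and $d\ge31$, we have $1/\kappa_P\le1/4$. Theorem 4.4 then rules out each of these scalings on $\mathfrak C$.

## 5 Conclusion

Under a square-root error bound and quadratic growth, we determined the uniform rate for all $m\ge1$ and the pointwise rate for $m\ge4$. Without full rank, learning a noiseless constraint can be harder than averaging out the objective noise. For constraints with Lipschitz Hessians, this happens from dimension eight for uniform inference and from dimension eighteen for estimation on fixed problems.

Three questions remain. We do not know whether Theorem 4.2 is sharp for $m\le3$. We prove rates but no limit laws below the critical dimensions. Finally, our lower bounds concern the distance to $x^\star$, and approximate stationarity may be attainable faster.

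## Appendix A. Preliminary Lemmas

**Lemma A.1.** A subset of $\mathcal B$ within distance $O(r/J)$ of an $n$-dimensional affine subspace meets $O(J^n)$ blocks of side $r/J$.

*Proof.* These blocks lie in the product of an $n$-dimensional ball of radius $O(r)$ and a $(d-n)$-dimensional ball of radius $O(r/J)$. Comparing volumes gives the claim. ∎

For an integer $M\ge8$ and $h>0$, let $\Gamma(M,h)=9h\{1,\dots,M\}^n$. Let $u$ denote the first $n$ coordinates of $x$.

**Lemma A.2.** Consider problems indexed by $v\in\Gamma(M,h)$ with a common deterministic objective. Suppose there are $c_0$, $o$ and $\bar u$, independent of $v$, such that $c_v=c_0$ wherever $\|u-o-v\|>3h$, and the $u$-part of $x_v^\star$ is $\bar u+v$. If $qk\le M^n/4$, then every method with budget $q$, with or without derivatives, satisfies
$$
M^{-n}\sum_vP_v\big(\|x_k-x_v^\star\|>Mh/2\big)\ge\frac12.
$$

*Proof.* Fix the internal randomness and run the method for $k$ iterations with $c_0$. We use two facts.

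(i) The cylinders $\{\|u-o-v\|\le3h\}$ are disjoint, so at most a quarter of them are queried. For every other $v$, the run with $c_v$ is identical to the run with $c_0$.

(ii) A set of diameter at most $Mh$ contains at most a quarter of the points $x_v^\star$. Indeed, the first coordinate of $v$ can then take at most $M/9+1\le M/4$ values.

Apply (ii) to the ball of radius $Mh/2$ around the output under $c_0$. For at least half of the indices, the runs agree and $x_v^\star$ lies outside this ball. Averaging over the internal randomness finishes the proof. ∎

**Lemma A.3.** For $x=(u,y)\in\mathbb R^{d-1}\times\mathbb R$, let $F(x;\xi)=\|u\|^2/2-\xi u^1$, $c(x)=y$ and $\xi\sim\mathcal N(\vartheta,1)$, where $\vartheta\in[0,1]$. These problems belong to $\mathfrak C$ for large $L$, and every method satisfies
$$
\int_0^1P_\vartheta\Big(\|x_k-x^\star\|>\frac1{6\sqrt k}\Big)\,d\vartheta\ge\frac12.
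$$

*Proof.* The assumptions are immediate, with $x^\star=(\vartheta,0,\dots,0)$. Given the internal randomness, $x_k$ is a function of $(\xi_1,\dots,\xi_k)$, whose density we denote by $p_\vartheta$. Factoring $p_\vartheta$ through the sample mean gives $\int\sup_{\vartheta\in[0,1]}p_\vartheta=1+\sqrt{k/(2\pi)}$. By Fubini's theorem, the averaged probability of the complementary event is at most
$$
\frac1{3\sqrt k}\Big(1+\sqrt{\frac k{2\pi}}\Big)<\frac12.\qquad∎
$$

## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 3.4

(a) There are $(6\Lambda+1)^d$ nodes, and each average has variance at most $L^2d\,r^4\Lambda^{-d-5}$. By Chebyshev's inequality and a union bound, all nodal errors are at most $(r/\Lambda)^2$ with probability at least $1-C/\Lambda$. In that case $\mathcal E$ follows from the stability of $I_K$ and from (3) with $s'=2$.

(b) We first record an argument that applies to both rules. Write $\mathcal A=\mathcal A(\mathcal K,\hat\rho)$, and suppose that
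$$
x^\star\in\mathcal A,\qquad f(x)-f^\star\ge\|x-x^\star\|^2/C-Cr^2/\Lambda\quad\text{for all }x\in\mathcal A.\tag{B.1}
$$
On $\mathcal E$, the inequality $\hat f(z^+)\le\hat f(x^\star)$ gives $f(z^+)-f^\star\le4Ar^2/\Lambda^2$. Together with (B.1), this yields
$$
\|z^+-x^\star\|^2+|f(z^+)-f^\star|\le Cr^2/\Lambda.
$$
Hence $z^+$ is $(r/2)$-accurate once $\Lambda$ is large.

We now verify (B.1) for rule U. Accuracy of $z$ and the event $\mathcal E$ give $x^\star\in\mathcal S$. So $\mathcal K$ covers $x^\star$, and $x^\star\in\mathcal A$.

Let $h\le r$ be the side of the cubes in $\mathcal K$, and let $g=\|\nabla f(x^\star)\|$. For $x\in\mathcal A$, (4) and Assumption 3.2 provide $x'\in\Omega$ with $\|x-x'\|\le Ch^{s/2}\le Cr$. On the segment from $x$ to $x'$ we have $\|\nabla f\|\le g+Cr$. Applying Assumption 3.3 at $x'$, we obtain
$$
f(x)-f^\star\ge\frac{\|x-x^\star\|^2}{2L}-C(g+r)h^{s/2}.\tag{B.2}
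$$

Suppose $g\le r^{2/3}$. Since $h\le r/\Lambda$, the error term in (B.2) is at most $Cr^{2/3}(r/\Lambda)^{3/2}\le Cr^2/\Lambda$.

Suppose instead $g>r^{2/3}$. Every $x\in\mathcal S$ has $|f(x)-f^\star|\le Cr^2$, and hence $|\nabla f(x^\star)^T(x-x^\star)|\le Cr^2$. Thus $\mathcal S$ lies within $Cr^{4/3}\le Cr/J$ of a hyperplane, where we used $e_U\le1/3$. By Lemma A.1 it meets at most $CJ^{d-1}$ blocks, so refinement takes place for large $\Lambda$. Then $h\le r^{4/s}/\Lambda$, and the error term is again at most $Cr^2/\Lambda$. ∎

### B.2 Proof of Theorem 3.5

Consider a run of depth $T$, and let $j$ be an integer with $2^{j/(2d+5)}\ge\bar\Lambda$. Suppose first that $j\le T$. By Lemma 3.4(a), the event $\mathcal E$ occurs at every stage $t<T-j$, except with probability at most
$$
\sum_{t<T-j}C/\Lambda_t\le C2^{-j/(2d+5)}.
$$
When it does, Lemma 3.4(b) shows inductively that $z_{T-j}$ is $2^{j-T}$-accurate. Each later stage $t$ moves the center by at most $r_t$ in the maximum norm. Therefore
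$$
P\big(\|z_T-x^\star\|_\infty>3\cdot2^{j-T}\big)\le C2^{-j/(2d+5)}.\tag{B.3}
$$
For $j>T$ this probability is zero. For large $\tau$, the theorem follows from (5) by choosing $2^j$ proportional to $\tau$. For the remaining $\tau$, it follows by enlarging $C$. ∎

### B.3 Proof of Theorem 3.6

If $\kappa_U=2$, part (a) follows from Lemma A.3. Assume $\kappa_U=ne_U>2$, where $n=d-1$. For small $r>0$, set
$$
h=r^{4/s},\qquad M=\Big\lfloor\frac{r}{9\sqrt n\,h}\Big\rfloor.
$$
Every $v\in\Gamma(M,h)$ has $\|v\|\le r$. Fix a smooth $\varphi:\mathbb R^n\to[0,1]$, supported in the unit ball, with $\varphi(0)=1$. Keep the objective of (6), and define
$$
b_v(u)=\big(r^2+\|u\|^2-\|u-v\|^2\big)\,\varphi\Big(\frac{u-v}h\Big),\qquad c_v(u,y)=y^2-b_v(u)^2.
$$

*Smoothness.* The first factor of $b_v$ is affine, with gradient of norm at most $2r$. On the support of the second factor it lies in $[0,5r^2]$. Since $h\le r$, we get $\|\nabla^i(b_v^2)\|\le Cr^4h^{-i}=Ch^{s-i}$ for $i\le4$. The increments of $\nabla^\ell(b_v^2)$ are therefore at most
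$$
C\min\{h^{s-\ell},\,h^{s-\ell-1}\|u-u'\|\}\le C\|u-u'\|^{s-\ell}.
$$

*Error bound.* The feasible points are $(u,\pm b_v(u))$, and $|c_v|\ge(|y|-b_v)^2$.

*Growth.* The point $x_v^\star=(v,\,r^2+\|v\|^2)$ is feasible, with objective value $-r^2$. Every feasible $x$ satisfies
$$
f(x)+r^2\ge\|u\|^2+r^2-b_v(u)\ge\tfrac12\|u-v\|^2.
$$
For $\|u-v\|\le h$ this uses $\varphi\le1$. Elsewhere it uses $b_v=0$ and $\|v\|\le r$. Also, $y=\|u\|^2-f(x)$ gives $|y-y_v^\star|\le(f(x)+r^2)+C\|u-v\|$. Since $f$ is bounded, Assumption 3.3 follows.

All these problems, and (6) itself, thus lie in $\mathfrak C$ for $L\ge L_0(d,s)$. Choose $r=\delta_1k^{-1/\kappa_U}$, with $\delta_1$ so small that $M\ge8$ and $M^n\ge4qk$ for all large $k$. Since $Mh\ge r/(18\sqrt n)$, Lemma A.2 with $c_0=y^2$ proves (a).

For (b), let $\pi$ be the probability, on problem (6), that the reported set has diameter above $Mh$. By fact (i) in the proof of Lemma A.2, the expected fraction of the points $x_v^\star$ in this set is at least $0.9-1/4$. By fact (ii), it is at most $\pi+(1-\pi)/4$. Hence $\pi\ge8/15$. ∎

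## Appendix C. Proofs of Section 4

### C.1 Proof of Lemma 4.1

**Eliminating the regular equations.** After rotating $\mathbb R^m$, write $c=(c^{(1)},c^{(2)})$, where $c^{(1)}$ has $\rho$ components, $\nabla c^{(1)}(x^\star)$ is onto, and $\nabla c^{(2)}(x^\star)=0$. Either block may be empty. Let $V=\ker G(x^\star)$.

By the implicit function theorem, the set $\{c^{(1)}=0\}$ near $x^\star$ is parametrized by
$$
\Psi(v)=x^\star+v+\psi(v),\qquad v\in V,\quad\psi(v)\in V^\perp,\quad\psi(0)=0,\quad\nabla\psi(0)=0.
$$
Like $c$, the map $\Psi$ has a Lipschitz second derivative. Define
$$
\tilde c=c^{(2)}\circ\Psi,\qquad\Phi(v)=f(\Psi(v))-f^\star-\|v\|^2/L,
$$
$$
Q=\nabla^2\tilde c(0),\qquad N=\{v\in V:Q(v,\cdot)=0\}.
$$
Then $\tilde c(0)=0$, $\nabla\tilde c(0)=0$ and $\Phi(0)=0$, and $\nabla\Phi$ is Lipschitz.

Apply Assumption 3.2 at $\Psi(v)$ and project onto $V$. For small $v$, this gives
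$$
\operatorname{dist}(v,\{\tilde c=0\})\le C\|\tilde c(v)\|^{1/2}.\tag{C.1}
$$
By Assumption 3.3, $\Phi\ge0$ at the zeros of $\tilde c$. Since $\Phi$ is Lipschitz, for small $v$ we have
$$
\Phi(v)\ge-C\|\tilde c(v)\|^{1/2}.\tag{C.2}
$$

Now let $x$ be as in the lemma, and let $p$ be the projection of $x-x^\star$ onto $V$. Near $x^\star$, the map $c^{(1)}$ is bi-Lipschitz along $V^\perp$. Hence $\|x-\Psi(p)\|\le C\|c^{(1)}(x)\|\le Ch^s$. We claim that
$$
\|\tilde c(p)\|\le Ch^s,\qquad\|\nabla\tilde c(p)\|\le Ch^{s-1}.\tag{C.3}
$$

The first bound follows from (4). For the second, put $G'=G(\Psi(p))$ and $\sigma=\sigma_{\rho+1}(G')$, so that $\sigma\le Ch^{s-1}$. For a unit vector $v\in V$, let $\bar v=\nabla\Psi(p)v$. Then $\|\bar v\|\le2$, and the first block of $G'$ annihilates $\bar v$.

The space $V^\perp\oplus\mathbb R\bar v$ has dimension $\rho+1$. By the Courant–Fischer theorem, it contains a unit vector $\eta+\lambda\bar v$, with $\eta\in V^\perp$, such that $\|G'(\eta+\lambda\bar v)\|\le\sigma$. The first block gives $\|\eta\|\le C\sigma\le1/2$, so $|\lambda|\ge1/4$. Therefore $\|\nabla\tilde c(p)v\|=\|G'\bar v\|\le C\sigma$, which proves (C.3).

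We also have
$$
f(x)-f^\star\ge\|p\|^2/L+\Phi(p)-Ch^s,\qquad\|x-x^\star\|\le C\|p\|+Ch^s.
$$
So for (b) and (c) it suffices to show $\Phi(p)\ge-Ch^{(3s-2)/4}$ and $\Phi(p)\ge-Crh$, respectively.

**Proof of (a).** By (C.3), $\|Q(p,\cdot)\|\le\|\nabla\tilde c(p)\|+C\|p\|^2\le Cr^2$. The linear map $v\mapsto Q(v,\cdot)$ has kernel $N$, so $\operatorname{dist}(p,N)\le Cr^2$. Finally, $\|x-x^\star-p\|\le Cr^2$.

**Proof of (b).** By (C.1) and (C.3), $\tilde c$ has a zero $p+v$ with $\|v\|\le Ch^{s/2}$. In the Taylor expansions at $p$, the even terms cancel:
$$
\tilde c(p-v)=\tilde c(p+v)-2\nabla\tilde c(p)v+O(\|v\|^3)=O(h^{3s/2-1}).
$$
Applying (C.2) at $p+v$ and $p-v$ gives
$$
\Phi(p)\ge\tfrac12\big(\Phi(p+v)+\Phi(p-v)\big)-C\|v\|^2\ge-Ch^{(3s-2)/4}.
$$

**Proof of (c).** Put $\epsilon=rh$ and $\gamma=\nabla\Phi(0)$. For $v\in N$ and small real $\lambda$, we have $\tilde c(\lambda v)=O(|\lambda|^3)$. By (C.2), $\Phi(\lambda v)\ge-C|\lambda|^{3/2}$ for both signs of $\lambda$. Hence $\gamma\perp N$.

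On a ball of radius $O(h)$, the map $v\mapsto\tilde c(p+v)-\frac12Q(v,v)$ has derivative $O(h^{s-1}+rh)=O(\epsilon)$. For $v,v'$ in such a ball, it follows that
$$
\big\|\tilde c(p+v)-\tilde c(p+v')-\tfrac12\big(Q(v,v)-Q(v',v')\big)\big\|\le C\epsilon\|v-v'\|.\tag{C.4}
$$
On the same ball, $\Phi(p+v)=\Phi(p)+\gamma^Tv+O(\epsilon)$. Since $\Phi\ge0$ at zeros of $\tilde c$, it suffices to find a zero $p+v$ with $\|v\|=O(h)$ and $\gamma^Tv\le O(\epsilon)$.

Take the zero $p+v$ from (b), and let $t=\gamma^Tv$. We may assume $t>\Upsilon\epsilon$, where $\Upsilon\ge1$ is a large constant. The constants $C$ below do not depend on $\Upsilon$.

The orthogonal complement of $N$ in $V$ contains $\gamma\ne0$ and has dimension at most two. Span it by $y_1,y_2$ with $\gamma^Ty_1=0$ and $\gamma^Ty_2=1$, taking $y_1=0$ if the dimension is one. Write $Q_{ij}=Q(y_i,y_j)$. By adding a multiple of $y_1$ to $y_2$, we arrange that $Q_{12}\perp Q_{11}$. Decompose $v=\alpha y_1+ty_2+v_N$ with $v_N\in N$. Then
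$$
Q(v,v)=\alpha^2Q_{11}+2\alpha tQ_{12}+t^2Q_{22}.
$$

*Case 1: $Q_{12}=0$.* The vector $v'=v-2ty_2$ satisfies $Q(v',v')=Q(v,v)$. By (C.4) and (C.1), there is a zero $p+v''$ with
$$
\|v''-v'\|\le C\sqrt{\epsilon t}\le Ct/\sqrt\Upsilon.
$$
Thus $\|v''\|=O(h)$. For large $\Upsilon$ we get $\gamma^Tv''\le-t+Ct/\sqrt\Upsilon\le0$, as required.

*Case 2: $Q_{12}\ne0$.* Put $D=|\alpha|+t$ and $v'=v_N-\alpha y_1-ty_2$. Again $Q(v',v')=Q(v,v)$, so there is a zero $p+v''$ with
$$
\|v''-v'\|\le C\sqrt{\epsilon D}\le CD/\sqrt\Upsilon.
$$
In particular, $\|v''\|=O(h)$ and $\|v-v''\|\le CD$. Let $\alpha''$ and $t''=\gamma^Tv''$ be the coordinates of $v''$ along $y_1$ and $y_2$. It suffices to show that $t''<0$.

Suppose $t''\ge0$. Both $t+t''$ and $|\alpha+\alpha''|$ are at most $C\sqrt{\epsilon D}\le CD/\sqrt\Upsilon$. For large $\Upsilon$, this forces $|\alpha|\ge D/2$ and $\alpha\alpha''<0$.

Apply (C.4) to the two zeros $p+v$ and $p+v''$, and take the inner product with $Q_{12}$. The $Q_{11}$ terms vanish, leaving
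$$
|\alpha t-\alpha''t''|\le C\big(\epsilon D+t^2+t''^2\big)\le C\epsilon D.
$$
Because $\alpha\alpha''<0$ and $t,t''\ge0$, the left side is at least $|\alpha|t\ge Dt/2$. Hence $t\le C\epsilon$, which contradicts $t>\Upsilon\epsilon$ for large $\Upsilon$. ∎

### C.2 Proof of Theorem 4.2

Consider a stage under rule P whose center is $r$-accurate. By (3), $\|\nabla I_Kc(z)-G(x^\star)\|\le Cr$. After decreasing $\bar r$, we therefore have $\hat\rho=\rho$ whenever $r\le\bar r$. For such $r$, the point $x^\star$ belongs to both $\mathcal S$ and $\mathcal A(\mathcal K,\rho)$, and Lemma 4.1 applies to every point of these sets.

If $\dim N\ge d-2$, then Lemma 4.1(c) and $h\le r/\Lambda$ give (B.1), whether or not refinement takes place.

If $\dim N\le d-3$, then Lemma 4.1(a) places $\mathcal S$ within $Cr^2\le Cr/J$ of $x^\star+N$. By Lemma A.1, refinement takes place for large $\Lambda$, so $h\le r^{1+e_P}/\Lambda$. Since $(1+e_P)(3s-2)/4\ge2$, Lemma 4.1(b) gives (B.1).

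Lemma 3.4(b) therefore holds for rule P when $r\le\bar r$, with a threshold $\bar\Lambda$ that depends on the problem. Once $2^{-T/d}\le\bar r$, every stage that uses rule P has $r\le\bar r$. The argument of Appendix B.2 then gives (B.3) for all large $T$, and (5) completes the proof. ∎

### C.3 Proof of Lemma 4.3

Note that $b\le a\le w\le1$, and that $w$ is Lipschitz by (8).

*Smoothness.* Up to constant factors, the nonpolynomial terms of $c$ are $a^2$, $ab$, $b^2$ and $w^s\theta(\zeta_1/w)$. The first three are powers of $w$ with exponent at least $s$. Since $\theta$ has compact support, the $i$th derivatives of the last term with respect to $(w,\zeta_1)$ are $O(w^{s-i})$. By (8) and the chain rule, each such term $g$ satisfies
$$
\|\nabla^ig\|\le Cw^{s-i}\qquad(0\le i\le4,\ u\ne u^\star).\tag{C.5}
$$
We have $w\le C\|u-u^\star\|$, with $s-i>1$ for $i<\ell$ and $s>\ell$. Hence $g$ is $C^\ell$, and its derivatives up to order $\ell$ vanish on $\{u=u^\star\}$.

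For the Hölder bound, take two points $x,x'$. If $\|x-x'\|\le w(u)/(2C_0)$, then $w$ is comparable to $w(u)$ on the segment between them. Then (C.5) with $i=\ell+1$ bounds the increment of $\nabla^\ell g$ by
$$
Cw(u)^{s-\ell-1}\|x-x'\|\le C\|x-x'\|^{s-\ell}.
$$
Otherwise $w(u)$ and $w(u')$ are both $O(\|x-x'\|)$, and (C.5) with $i=\ell$ gives the same bound.

*Error bound.* Since $a/w\le1$, we have $w^s\theta(\pm a/w)=\pm w^{s-1}a=\pm b^2$. So the two points $(u,\pm(a+\mathrm ib),b)$ are feasible.

Take any $x\in\mathcal X$ and put $\eta=\|c(x)\|^{1/2}$. The map $\zeta\mapsto-\zeta$ preserves $\eta$ and swaps these two points. We may therefore assume $|\zeta-(a+\mathrm ib)|\le|\zeta+(a+\mathrm ib)|$. Factoring the first two rows of (7) gives
$$
|\zeta-(a+\mathrm ib)|\le\eta,\qquad\big||y|-b\big|\le\eta.
$$
If $y\ge0$ or $b\le10\eta$, then $x$ is within $22\eta$ of $(u,a+\mathrm ib,b)$.

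The remaining case, $y<0$ and $\eta<b/10$, cannot occur. It would give $\zeta_1>0$, $\zeta_2\ge0.9b$ and $y\le-0.9b$. The last row of (7) would then be at most $-0.81b^2$, whereas $\|c(x)\|<b^2/100$.

This proves Assumption 3.2. Taking $\eta=0$ shows that there are no other feasible points.

*Growth.* At a feasible point, $f(x)-f^\star=b=w^{2/(1+e_P)}$. Using (8) and $a^2\le b\le1$, we get
$$
\|x-x^\star\|^2=\|u-u^\star\|^2+a^2+2b^2\le Cb.\qquad∎
$$

### C.4 Proof of Theorem 4.4

If $\kappa_P=2$, apply the reverse Fatou lemma to the integral in Lemma A.3. Assume from now on that $\kappa_P=ne_P>2$, where $n=d-3$.

**Scales and centers.** Define
$$
R_{j+1}=R_j^{1+e_P},\qquad M_j=\Big\lfloor\frac{R_j}{18\sqrt n\,R_{j+1}}\Big\rfloor,
$$
with $R_1\le1/4$ so small that $M_j\ge8$ for all $j$. Choose any vectors $v_j\in\Gamma(M_j,R_{j+1})$, so that $\|v_j\|\le R_j/2$. Put $o_1=0$ and $o_{j+1}=o_j+v_j$.

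Let $B_j$ be the open ball of radius $4R_j$ around $o_j$. The closure of $B_{j+1}$ lies in the open ball of radius $R_j$ around $o_j$. The balls $B_j$ therefore shrink to a single point $u^\star=\sum_jv_j$, and $\|u^\star-o_j\|\le R_j$.

**The wells.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $\chi_j(t)=\chi(t/R_j-2)$, define
$$
\omega_j(t)=\big(1-\chi_j(t)\big)\Big[R_{j+1}+(t-R_j)\,\chi\Big(\frac{t-R_j}{R_{j+1}}\Big)\Big]+\chi_j(t)R_j.
$$
This function equals $R_{j+1}$ on $[0,R_j]$ and $R_j$ on $[3R_j,\infty)$, and its values lie in $[R_{j+1},3R_j]$. It satisfies $|\omega_j^{(i)}|\le C\omega_j^{1-i}$ for $1\le i\le4$, as we check on the three intervals where it varies.

- On $[R_j,R_j+R_{j+1}]$, it is comparable to $R_{j+1}$, and its $i$th derivative is $O(R_{j+1}^{1-i})$.
- On $[R_j+R_{j+1},2R_j]$, it is affine with slope one.
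- On $[2R_j,3R_j]$, it is comparable to $R_j$, and its $i$th derivative is $O(R_j^{1-i})$.

Set $w=R_1$ outside $B_1$, $w(u)=\omega_j(\|u-o_j\|)$ on $B_j\setminus B_{j+1}$, and $w(u^\star)=0$. Near the boundary of $B_j$, $w$ equals $R_j$ on both sides, so $w$ is smooth away from $u^\star$. It is continuous at $u^\star$ because $w\le3R_j$ on $B_j$.

Where $\omega_j$ varies, we have $\|u-o_j\|\ge R_j\ge w/3$. The $i$th derivative of $u\mapsto\|u-o_j\|$ is thus $O(w^{1-i})$ there, and the chain rule gives the first part of (8).

On $B_j\setminus B_{j+1}$ we have $\|u-u^\star\|\le5R_j$ and $w\ge R_j^{1+e_P}$. Outside $B_1$, $w$ is a positive constant. This gives the second part of (8).

The constant $C_0$ depends only on $(d,s)$. By Lemma 4.3, every sequence $\mathbf v=(v_j)$ therefore defines a problem in $\mathfrak C$ once $L\ge L_0(d,s)$.

Near any $u\ne u^\star$, the function $w$ is either constant or radial about a different point. Since $n\ge2$, such a $u$ is not isolated in its level set. Hence $x^\star$ is the only strict local solution.

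**A fixed hard problem.** Draw the $v_j$ independently and uniformly from their grids. Fix $j$ and condition on all $v_i$ with $i\ne j$. Wherever $\|u-o_j-v_j\|>3R_{j+1}$, $w$ agrees with the function obtained by setting $w=R_{j+1}$ on the whole ball $\{\|u-o_j\|\le R_j\}$. That function does not depend on $v_j$, and neither does $u^\star-v_j$.

Lemma A.2 thus applies with $h=R_{j+1}$, $M=M_j$ and $k_j=\lfloor M_j^n/(4q)\rfloor$. As $j\to\infty$, we have $k_j\asymp R_j^{-\kappa_P}$ and $M_jR_{j+1}\asymp R_j$. So there is $\delta=\delta(d,s,q)>0$ such that
$$
\pi_j(\mathbf v)=P_{\mathbf v}\big(\|x_{k_j}-x^\star\|>\delta k_j^{-1/\kappa_P}\big)
$$
has mean at least $1/2$ for all large $j$. Since $0\le\pi_j\le1$, the reverse Fatou lemma gives
$$
\mathbb E\Big[\limsup_{j\to\infty}\pi_j(\mathbf v)\Big]\ge\frac12.
$$
Some fixed sequence $\mathbf v$ therefore satisfies $\limsup_j\pi_j(\mathbf v)\ge1/2$. The corresponding problem (7) has all the stated properties. ∎
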